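# On the Ky Fan k-norm penalty and the low rank approximation of square Hankel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a square Hankel or Toeplitz matrix can be approximated by a low rank matrix of the same structure. For every $\varepsilon>0$, $k\ge1$ and $s\ge0$, we show that each complex $n\times n$ Hankel matrix $H$ has a complex Hankel approximation of rank at most $k+s$ whose spectral norm error is at most $C_\varepsilon(1+k/(s+1))^{3+\varepsilon}\sigma_{k+1}(H)$. In particular, rank $(1+\eta)k$ suffices for an error factor that depends only on $\eta>0$. Examples show that a factor of order $k/(s+1)$ can be necessary. For real approximations of real matrices, we prove the bound with $n/(s+1)$ in place of $k/(s+1)$. As an application, the Ky Fan $k$-norm penalty is exact for minimizing a Lipschitz function over the complex square Hankel matrices of rank at most $k$, with a threshold that is polynomial in $k$ and independent of $n$.

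**Key Words:** Ky Fan k-norm, structured low rank approximation, Hankel matrix, exact penalty

**AMS subject classifications:** 15B05, 47B35, 41A20, 90C26

## 1 Introduction

This paper concerns the use of the Ky Fan $k$-norm in structured low rank approximation. Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of a matrix $X$. We write $\|X\|_{(k)}$ for the sum of the first $k$ of them, and $\|X\|_2$ and $\|X\|_*$ for the spectral and nuclear norms.

Wu, Ding, Sun and Toh [19] analyzed the Moreau-Yosida regularization of the vector $k$-norm as a step towards solving large matrix problems that involve $\|\cdot\|_{(k)}$. One of their motivating examples is structured low rank approximation [5]. There, following Gao and Sun [8], the constraint $\operatorname{rank}X\le k$ is replaced by a multiple of the penalty
$$
\pi_k(X):=\|X\|_*-\|X\|_{(k)} .
$$
This penalty measures the distance from $X$ to all matrices of rank at most $k$, whether structured or not. To justify it, one needs to know that a structured matrix of nearly low rank is close to a *structured* matrix of low rank, and at what cost in error and in rank.

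We address this question for square Hankel matrices. Reversing the order of the rows gives the same results for Toeplitz matrices. Let $\mathcal H^n$ be the space of complex matrices $H=(h_{i+j})_{i,j=0}^{n-1}$, and put
$$
d_r(H):=\min\{\|H-X\|_2 \mid X\in\mathcal H^n,\ \operatorname{rank}X\le r\}.
$$
Our main result, Theorem 6.1, states that for every $\varepsilon>0$,
$$
d_{k+s}(H)\le C_\varepsilon\Big(1+\frac{k}{s+1}\Big)^{3+\varepsilon}\sigma_{k+1}(H)\qquad\text{for all } n,k\ge1,\ s\ge0,\ H\in\mathcal H^n. \tag{1}
$$
Thus an arbitrarily small proportional increase of the rank removes all dependence on $n$ and $k$:
$$
d_{\lfloor(1+\eta)k\rfloor}(H)\le C'_\varepsilon\,\eta^{-3-\varepsilon}\,\sigma_{k+1}(H),\qquad 0<\eta\le1 .
$$
No positivity or spectral gap is assumed. Theorem 6.2 shows that the exponent in (1) cannot be smaller than $1$, so the number $1+\eta$ cannot be replaced by $1$. We do not determine the optimal exponent.

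For infinite Hankel matrices, the theorem of Adamjan, Arov and Krein [1] gives $d_k=\sigma_{k+1}$. For finite real matrices this equality holds when $k=n-1$ [17], but it fails in general; see [13] for the rank one problem.

The closest earlier work known to us is that of Kapralov, Lawrence, Makarov, Musco and Sheth [11]. For a positive semidefinite Toeplitz matrix $T$, they obtain near-optimal Toeplitz approximations with an additive error $\delta\|T\|_F$. The rank is of order $k\log(1/\delta)$ times logarithmic factors, including powers of $\log n$. They ask whether the additive term can be removed and what rank is needed. Kapralov, Musco and Sheth [12] approximate a positive semidefinite Hankel matrix $H$ within $\epsilon\|H\|_2$ using rank $O(\log n\log(1/\epsilon))$. Inequality (1) removes the positivity assumption, the additive term and the logarithms. Unlike the Frobenius norm result of [11], it does not give an error factor close to $1$. Error bounds for $\pi_k$ on other constraint sets are studied in [4, 16].

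The paper proceeds as follows. Section 2 converts the problem into rational approximation on the $2n$-th roots of unity. Section 3 proves a first bound with rank $12k$, which we use at both the beginning and the end of the main argument. Section 4 solves the rational approximation problem on small subsets of the grid, and Section 5 combines these local solutions. Section 6 contains the main theorems and the application to the penalty. Section 7 concludes.

**Notation.** Let $\mathbb T$ be the unit circle. An integral with no measure shown is taken against normalized arc length on $\mathbb T$. Let $\mathcal P_m$ be the space of polynomials of degree less than $m$, with the $L^2(\mathbb T)$ norm. Let $\mathcal T_m$ be the space of trigonometric polynomials of degree at most $m$. A function also denotes the operator of multiplication by it. We write $A\lesssim B$ if $A\le CB$, where $C$ depends at most on a fixed parameter $\delta$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

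## 2 Preliminaries

We set $\sigma_j(A)=0$ when $j$ exceeds the size of $A$, and use without comment the inequalities
$$
\sigma_{i+j+1}(A+B)\le\sigma_{i+1}(A)+\sigma_{j+1}(B),\qquad \sigma_{i+j+1}(AB)\le\sigma_{i+1}(A)\,\sigma_{j+1}(B).
$$
For $0<\delta\le1$, the function $\|A\|_{S_\delta}^\delta:=\sum_j\sigma_j(A)^\delta$ is subadditive [15].

### 2.1 Hankel matrices and rational functions

We identify $H\in\mathcal H^n$ with the functional $\Lambda_H(z^j)=h_j$ on $\mathcal P_{2n-1}$. Then $H$ is the matrix of the bilinear form $\Lambda_H(ab)$ on $\mathcal P_n$.

Let $N:=2n$, $\Omega:=\{z\mid z^N=1\}$ and $\Omega_\pm:=\{z\mid z^n=\pm1\}$. For $\psi:\Omega\to\mathbb C$, let $H(\psi)$ be the Hankel matrix of the functional
$$
\Lambda_\psi(g):=\frac1N\sum_{x\in\Omega}x\,\psi(x)g(x).
$$
Every $H\in\mathcal H^n$ arises in this way, from $\psi(x)=\sum_jh_jx^{N-1-j}$. Define the matrices
$$
\mathcal C:=\Big(\frac{2y}{n(y-x)}\Big)_{x\in\Omega_+,\,y\in\Omega_-},\qquad L(\psi):=\psi\,\mathcal C-\mathcal C\,\psi .
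$$
The next lemma is a form of the classical relation between Hankel and Loewner matrices (cf. [7]).

**Lemma 2.1** *(a) Let $D<n$ and $0\ne Q\in\mathcal P_{D+1}$. Then $\Lambda_\psi$ vanishes on $Q\mathcal P_{2n-1-D}$ if and only if $Q\psi$ agrees on $\Omega$ with an element of $\mathcal P_{D+1}$. In that case $Q\mathcal P_{n-D}\subseteq\ker H(\psi)$, and so $\operatorname{rank}H(\psi)\le D$.*

*(b) The matrix $\mathcal C$ is unitary, and $\sigma_j(L(\psi))=2\sigma_j(H(\psi))$ for all $j$. In particular, $\|H(\psi)\|_2\le\max_\Omega|\psi|$.*

*(c) Let $\psi=P/Q$, where $P,Q\in\mathcal P_{D+1}$ and $Q$ has no zero on $\Omega$. Then the columns of $L(\psi)$ are restrictions of functions in $\mathcal P_D/Q$, and its rows are restrictions of functions in $z\mathcal P_D/Q$.*

**Proof.** In (a), the vanishing condition says that the interpolating polynomial of $Q\psi$ on $\Omega$ has no terms of degree $D+1,\dots,N-1$.

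By Lagrange interpolation, $\mathcal C$ maps $a|_{\Omega_-}$ to $a|_{\Omega_+}$ for $a\in\mathcal P_n$. Hence it is unitary by Parseval's identity. Since $\Lambda_1=0$, we have $\sum_{\Omega_-}y\,b\,v=-\sum_{\Omega_+}x\,b\,\mathcal Cv$ for all $b\in\mathcal P_n$ and all vectors $v$. With $v=a|_{\Omega_-}$, it follows that
$$
\Lambda_\psi(ab)=\frac1{2n}\sum_{x\in\Omega_+}x\,b(x)\,(L(\psi)v)(x),
$$
which gives (b).

For (c), note that $(P(x)Q(y)-P(y)Q(x))/(x-y)$ is a polynomial of degree less than $D$ in each variable. $\square$

### 2.2 Spaces of rational functions on a grid

Let $n\ge2$, and let $Y\subset\mathbb T$ consist of $n$ equally spaced points. Let $D\ge1$, and let $Q\in\mathcal P_{D+1}$ have no zero on $\mathbb T$. Denote by $\Pi$ the orthogonal projection of $\ell^2(Y)$ onto the restrictions of $\mathcal P_D/Q$.

The diagonal $\rho(y):=\Pi(y,y)$ has the form $\sum_i|A_i|^2/|Q|^2$ with $A_i\in\mathcal P_D$. It therefore extends to a rational function of degree at most $2D$ that is nonnegative on $\mathbb T$. We have $\rho>0$ on $Y$. Writing $\rho(I):=\sum_{y\in I}\rho(y)$, we also have $\rho(Y)\le D$.

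A *run* is a set of cyclically consecutive points. A partition of $Y$ into runs $J$ is *admissible* if $|J|\le n/2$ for all $J$. By the usual dyadic (Whitney) subdivision, each $J$ can be cut into runs $I$, called *pieces*, such that
$$
|I|\asymp n\operatorname{dist}(y,Y\setminus J)\quad(y\in I),\qquad \operatorname{diam}I\le\tfrac12\operatorname{dist}(I,Y\setminus J). \tag{2}
$$
A run may have about $\log n$ pieces. The following lemma shows that few of them matter.

**Lemma 2.2** *Consider an admissible partition into $M$ runs.*

*(a) For every $t>0$, the number of pieces with $t<\rho(I)\le2t$ is $O(D+M)$, with an absolute constant.*

*(b) For $0<\delta\le1$,*
$$
\sum_I\min\{1,\rho(I)\}^\delta\lesssim D+M\qquad\text{and}\qquad\sum_J\|1_J\Pi\|_{S_\delta}^\delta\lesssim D+M .
$$

**Proof.** (a) Extend the runs to arcs that partition $\mathbb T$, placing each cut three quarters of a step after the last point of a run. Then $y$ and $y':=ye^{i\pi/n}$ always lie in the same arc.

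For each piece $I\subseteq J$, choose $|I|$ points of $Y\setminus J$ within distance $O(|I|/n)$ of $I$. Colour the arcs independently and uniformly with two colours. Call $I$ *good* if at least a quarter of its chosen points have the colour opposite to that of $I$. This has probability at least $1/3$. We may thus fix a colouring for which at least a third of the pieces to be counted are good, and count only those. If there are any, both colours occur.

For $z\in\mathbb T$, let $\kappa(z)$ be the integral of $|z-\zeta|^{-2}$ over the arcs whose colour is opposite to that of $z$. Let $F=\kappa$ on one colour and $F=-\kappa$ on the other. Integration shows that $F(e^{i\theta})$ is a constant multiple of $\sum_j(-1)^j\cot((\theta-\theta_j)/2)$, where the $\theta_j$ are the points at which the colour changes. Hence $g:=n\rho/F$ is a nonconstant rational function of degree $O(D+M)$. It is nonnegative on one colour and nonpositive on the other.

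On a good piece we have $\kappa\asymp n/|I|$. So the mean of $|g|$ over $I$ lies in $(c_1t,c_2t)$, for absolute constants $c_1,c_2>0$. The equations $|g|=c_1t$ and $|g|=c_2t$ have $O(D+M)$ solutions on $\mathbb T$. By the intermediate value theorem, all but $O(D+M)$ of our pieces satisfy $c_1t\le|g|\le c_2t$ throughout.

Put $G:=t/(g+it)$, so that $|G|\le1$ on $\mathbb T$. Consider the matrix with entries
$$
\frac{G(x)-G(y')}{n(x-y')},\qquad x,y\in Y .
$$
By Lemma 2.1, applied after a rotation, it has norm at most $1$ and rank $O(D+M)$. Its squared Frobenius norm is therefore $O(D+M)$.

If $x$ lies in one of the remaining pieces $I$ and $y$ has the opposite colour, then $|G(x)-G(y')|\gtrsim1$. At least $|I|^2/4$ such pairs satisfy $|x-y'|\lesssim|I|/n$. Each remaining piece thus contributes $\gtrsim1$ to the squared Frobenius norm, which proves (a).

(b) The first estimate follows from (a) and $\rho(Y)\le D$.

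For the second, fix a piece $I\subseteq J$ and a point $z_0\in I$, and let $B:=1_I\Pi1_{Y\setminus J}$. Multiplication by $z$ or by $z^{-1}$ maps a subspace of codimension at most one in the range of $\Pi$ into that range. Hence $z\Pi-\Pi z$ and $zB-Bz$ have rank at most $2$. It follows that $B$ differs from $(z-z_0)^jB(z-z_0)^{-j}$ by a matrix of rank at most $2j$. As in [3], (2) then gives
$$
\sigma_{2j+1}(B)\le2^{-j}\|B\|_2\le2^{-j}\min\{1,\rho(I)\}^{1/2}.
$$
Summing over $j$ and $I$, we obtain $\sum_J\|1_J\Pi1_{Y\setminus J}\|_{S_\delta}^\delta\lesssim D+M$.

If $\lambda$ runs over the squared singular values of $1_J\Pi$, then $\lambda(1-\lambda)$ runs over those of $1_J\Pi1_{Y\setminus J}$. At most $2\rho(J)$ of the numbers $\lambda$ exceed $1/2$. The second estimate follows. $\square$

### 2.3 Two quoted results

The first result is proved in [6], extending the rank one case of [2].

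**Proposition 2.1** *Let $B_1,\dots,B_l$ be positive semidefinite quadratic forms on $\mathbb R^d$. There are numbers $t_i\ge0$, of which $O(d)$ are nonzero, such that $\sum B_i\le\sum t_iB_i\le2\sum B_i$.*

Let $\widetilde u(\theta):=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}u(t)\cot\frac{\theta-t}2\,dt$ denote the conjugate function. The second result follows from the formula of Stein and Weiss [18] for the distribution of the conjugate of an indicator function.

**Proposition 2.2** *For measurable $A\subseteq\mathbb T$ and $\lambda\ge1$, the set on which $|\widetilde{1_A}|>\lambda$ has measure at most $C|A|e^{-\pi\lambda}$, where $C$ is an absolute constant.*

## 3 Approximation with rank $12k$

The first lemma is a finite version of the existence of definitizing polynomials for forms with finitely many negative squares (cf. [10]).

**Lemma 3.1** *Let $\Gamma$ be a linear functional on $\mathcal T_{m-1}$ that is real on real functions. Suppose that $\Gamma(|a|^2)\ge0$ on a subspace of $\mathcal P_m$ of codimension at most $d<m$. Then there is $0\ne v\in\mathcal P_{d+1}$ such that $\Gamma(|v|^2g)\ge0$ for all nonnegative $g\in\mathcal T_{m-1-d}$.*

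**Proof.** Let $w$ and $g$ range over the nonnegative elements with integral $1$ of $\mathcal T_d$ and $\mathcal T_{m-1-d}$, respectively. Both sets are compact and convex.

By the Fejér-Riesz theorem, each such $g$ equals $|a|^2$ with $a\in\mathcal P_{m-d}$. The space $a\mathcal P_{d+1}$ has dimension $d+1$, so it meets the given subspace nontrivially. Hence $\max_w\Gamma(wg)\ge0$ for every $g$. The minimax theorem gives a single $w=|v|^2$ that works for all $g$. $\square$

The second lemma replaces a measure by point masses, a standard device in the approximation of subharmonic functions (cf. [14]).

**Lemma 3.2** *Let $g\in\mathcal T_m$ and $0\le w\in\mathcal T_d$, where $m,d\le n$. Then there is $G\in\mathcal T_{m+n}$ with $|g|\le G$ on $\mathbb T$ and $\int Gw\lesssim\int|g|w$.*

**Proof.** We may assume that $g,w\neq0$. By reflecting zeros, write $|g|=|f|$ on $\mathbb T$, where $f=c\prod_{j=1}^{2m}(1-\bar\zeta_jz)$ and $|\zeta_j|\le1$. Write $w=|f_1|$ in the same way, with $2d$ factors.

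Let $r:=n/(n+1)$. For $|\xi|\le1$ we have $|1-r\xi|\ge r|1-\xi|$. Hence $|f(z)|\le e^2|f(rz)|$ on $\mathbb T$, and likewise for $f_1$. Since the integral means of $ff_1$ increase with the radius,
$$
\int|f(rz)|\,w\le e^2\int|(ff_1)(rz)|\le e^2\int|g|w .
$$
It remains to find an element of $\mathcal T_{m+n}$ that is comparable to $|f(rz)|$ on $\mathbb T$.

Let $\ell(t):=\log|1-re^{it}|$, which has mean zero. Let $\nu$ be the sum of the harmonic measures of the points $\zeta_j$ and the uniform measure of mass $2n$. Then
$$
\log|f(re^{i\theta})/c|=\int\ell(\theta-t)\,d\nu(t).
$$
Cut $\nu$ into $m+n$ consecutive parts $\nu_j$ of mass $2$, splitting atoms if necessary. These parts are carried by intervals $I_j$ with disjoint interiors and of length at most $2\pi/n$. Let $t_j$ be the centre of mass of $\nu_j$. Taylor's formula and the bound $|\ell''(t)|\le|1-re^{it}|^{-2}$ give
$$
\sum_j\Big|2\ell(\theta-t_j)-\int\ell(\theta-t)\,d\nu_j(t)\Big|\le\sum_j2|I_j|\int_{I_j}|\ell''(\theta-t)|\,dt\le\frac{4\pi}n\cdot\frac{2\pi}{1-r^2}\lesssim1 .
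$$
A constant multiple of $|c|\prod_j|1-re^{-it_j}z|^2$ is therefore the required $G$. $\square$

**Proposition 3.1** *Let $H\in\mathcal H^n$ and $0\le12k<n$. There are $0\ne Q\in\mathcal P_{12k+1}$ and $X\in\mathcal H^n$ such that $\Lambda_X$ vanishes on $Q\mathcal P_{2n-1-12k}$ and $\|H-X\|_2\lesssim\sigma_{k+1}(H)$. Consequently, $d_{12k}(H)\lesssim\sigma_{k+1}(H)$ for every $k\ge0$.*

**Proof.** Put $\sigma:=\sigma_{k+1}(H)$ and $\Gamma(g):=\Lambda_H(z^{n-1}g)$ for $g\in\mathcal T_{n-1}$. Write $\Gamma=\Gamma_1+i\Gamma_2$, where each $\Gamma_j$ is real on real functions. There is a subspace $W\subseteq\mathcal P_n$ of codimension $k$ on which $|\Gamma(|a|^2)|\le\sigma\int|a|^2$.

Lemma 3.1, applied to the functionals $g\mapsto\sigma\int g-\Gamma_j(g)$, gives $v_1,v_2\in\mathcal P_{k+1}$. Let $v:=v_1v_2$. Positive functionals on trigonometric polynomials are represented by positive measures. So there are measures $\nu_1,\nu_2\ge0$ on $\mathbb T$ with
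$$
\sigma\int|v|^2g-\Gamma_j(|v|^2g)=\int g\,d\nu_j,\qquad g\in\mathcal T_{n-1-2k}. \tag{3}
$$

Let $\nu:=\nu_1+\nu_2$ and $U:=\{a\in\mathcal P_{n-2k}\mid va\in W\}$. On $U$ we have $\int|a|^2d\nu\le4\sigma\int|va|^2$. Since $vU$ and $z^nvU$ are orthogonal, the same inequality holds on $U+z^nU$ with $8\sigma$ in place of $4\sigma$. This space has codimension at most $4k$ in $\mathcal P_{2n-2k}$. A further application of Lemma 3.1 gives $0\ne u\in\mathcal P_{4k+1}$ such that
$$
\int G|u|^2\,d\nu\le8\sigma\int G|uv|^2\qquad\text{for all }0\le G\in\mathcal T_{2n-1-6k}.
$$

Let $w:=|uv|^2\in\mathcal T_{6k}$ and $g\in\mathcal T_{n-1-6k}$. Taking $G$ from Lemma 3.2, we obtain $\int|g||u|^2d\nu\lesssim\sigma\int|g|w$. By (3), it follows that $|\Gamma(wg)|\lesssim\sigma\int|wg|$.

The Hahn-Banach theorem now gives $e\in L^\infty(\mathbb T)$ with $\|e\|_\infty\lesssim\sigma$ and $\Gamma(wg)=\int ewg$ for all such $g$. Define $E\in\mathcal H^n$ by $\Lambda_E(z^{n-1}g)=\int eg$ for $g\in\mathcal T_{n-1}$. Then $\|E\|_2\le\|e\|_\infty$, and we take $X:=H-E$ and $Q:=z^{6k}w$.

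The last assertion follows from Lemma 2.1(a) if $12k<n$, and is trivial otherwise. $\square$

## 4 Rational approximation on subsets of the grid

In this section and the next, fix $0<\delta\le1/4$ and integers $k\ge1$, $s\ge0$ and $D$ such that
$$
R:=k+7s<n,\qquad R\le D .
$$
Let $\varphi=P/Q$, where $P,Q\in\mathcal P_{D+1}$ and $Q$ has no zero on $\mathbb T$. Let $\sigma>0$ satisfy $\sigma_{k+1}(H(\varphi))\le\sigma$, and put
$$
\Theta:=\frac{D+1}{s+1}\ge1 .
$$

Fix $S\subseteq\Omega$ with $|S|=2R+2$, and let $f:=\prod_{x\in\Omega\setminus S}(z-x)$. Write $f=\alpha\beta$ by assigning the zeros of $f$, in cyclic order, alternately to the monic polynomials $\alpha$ and $\beta$. Both have degree $n-R-1$.

**Lemma 4.1** *Let $Y:=\{z\mid z^n=i\}$. There is an absolute constant $C_0$ such that, for $t\ge C_0$, the number of $y\in Y$ with $|\alpha(y)/\beta(y)|\notin[1/t,t]$ is $O(R/t)$.*

**Proof.** The claim is trivial if $f=1$. Otherwise, let $\chi=\pm1$ be a function on $\mathbb T$ that changes sign exactly at the zeros of $f$. Direct integration gives $\log|\alpha/\beta|=\pm\frac\pi2\widetilde\chi$.

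The grid $\Omega$ cuts $\mathbb T$ into $N$ cells, and each $y\in Y$ is the midpoint of a cell. Group the cells into $n$ adjacent pairs. On a pair whose common endpoint is not in $S$, the function $\chi$ has mean zero. Hence
$$
\chi=\chi_0+1_A-1_B,
$$
where $A$ and $B$ are unions of $O(R)$ cells, and $\chi_0$ is bounded by $1$, is constant on cells, and has mean zero on every pair.

A pair at a distance of $j$ cells from $y$ contributes $O((1+j)^{-2})$ to $\widetilde{\chi_0}(y)$, so $\widetilde{\chi_0}(y)=O(1)$. Moreover, $\widetilde{1_A}$ and $\widetilde{1_B}$ have derivative $O(N)$ on the middle half of each cell, and so vary there by $O(1)$.

Thus, for each exceptional $y$, one of $|\widetilde{1_A}|$ and $|\widetilde{1_B}|$ exceeds $\pi^{-1}\log t-O(1)$ on half of the cell containing $y$. Proposition 2.2 completes the proof. $\square$

**Proposition 4.1** *There are linearly independent $q_0,\dots,q_s\in\mathcal P_{R+1}$, polynomials $p_0,\dots,p_s\in\mathcal P_{R+1}$, a unimodular function $\omega$ on $S$, and numbers $0\le\tau_i\lesssim\Theta^{1+2\delta}\sigma$ such that*
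$$
\varphi q_i-p_i=\tau_i\,\omega\,\overline{q_i}\quad\text{on }S,\qquad i=0,\dots,s. \tag{4}
$$

**Proof.** On $\mathcal P_{R+1}$, consider the Hilbert norm and the symmetric bilinear form
$$
\|a\|_S^2:=\frac1N\sum_{x\in S}|f(x)||a(x)|^2,\qquad B(a,b):=\Lambda_\varphi(fab)=\Lambda_\varphi(\alpha a\cdot\beta b).
$$
We first estimate the singular values of $B$ with respect to this norm.

Identify $\mathcal P_n$ isometrically with $\ell^2(Y)$ by $g\mapsto n^{-1/2}g|_Y$, where $Y$ is as in Lemma 4.1. Let $\Pi'$ be the orthogonal projection onto $(Q\mathcal P_{n-D})^\perp$, with $\Pi'=I$ if $D\ge n$. Since $\sum_Yy^j=0$ for $0<j<n$, the range of $\Pi'$ is the complex conjugate of $z\mathcal P_D/Q$. Its diagonal is therefore the function $\rho$ of Section 2.2.

Let $M_\alpha,M_\beta:\mathcal P_{R+1}\to\ell^2(Y)$ be multiplication by $\alpha$ and $\beta$. By Lemma 2.1(a),
$$
B(a,b)=\Lambda_\varphi(\Pi'M_\alpha a\cdot\Pi'M_\beta b). \tag{5}
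$$

Cut $Y$ at the points of $S$, and add $O(1)$ cuts to obtain an admissible partition with $O(D)$ runs. If $y$ lies in a piece $I$, then $\operatorname{dist}(y,S)\gtrsim|I|/n$. Lagrange interpolation of $fa^2$ on $\Omega$ gives
$$
|f(y)||a(y)|^2\le\frac{2\|a\|_S^2}{\operatorname{dist}(y,S)} .
$$
Hence the row of $M_\alpha$ indexed by $y\in I$ has squared norm $\lesssim|\alpha(y)/\beta(y)|/|I|$.

Define a weight on $Y$ by $\lambda:=\min\{1,\rho(I)\}^{-\delta}$ on each piece $I$. By Lemma 4.1, at most $s$ points of $Y$ have $|\alpha/\beta|>C_1\Theta$, if $C_1$ is a large constant. Delete the corresponding rows of $\lambda^{-1/2}M_\alpha$, and consider the squared Frobenius norm of what remains. The rows with $|\alpha/\beta|\le C_0$ contribute $\lesssim D$, by Lemma 2.2(b). The other rows contribute $\lesssim D\log(2\Theta)$, by Lemma 4.1. Thus
$$
\sigma_{2s+1}(\lambda^{-1/2}M_\alpha)^2\lesssim\Theta\log(2\Theta).
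$$

Next, $\lambda\le\Theta^\delta$ on the pieces with $\rho(I)\ge1/\Theta$. By Lemma 2.2(a), the remaining pieces contribute
$$
\sum_{\rho(I)<1/\Theta}\rho(I)^{1-\delta}\lesssim D\,\Theta^{\delta-1}\le(s+1)\Theta^\delta
$$
to the trace of $\Pi'\lambda\Pi'$. Hence $\sigma_{s+1}(\Pi'\lambda^{1/2})^2\lesssim\Theta^\delta$.

Together these estimates give $\sigma_{3s+1}(\Pi'M_\alpha)^2\lesssim\Theta^{1+2\delta}$, and the same holds for $\beta$. By (5),
$$
\sigma_{k+6s+1}(B)\lesssim\Theta^{1+2\delta}\sigma .
$$

Since $R+1=k+7s+1$, the Takagi factorization of $B$ provides orthonormal $q_0,\dots,q_s$ and numbers $0\le\tau_i\lesssim\Theta^{1+2\delta}\sigma$ such that
$$
B(q_i,b)=\frac{\tau_i}N\sum_S|f|\,\overline{q_i}\,b\qquad\text{for all }b\in\mathcal P_{R+1}.
$$
Put $\omega(x):=|f(x)|/(xf(x))$. Then $\varphi q_i-\tau_i\omega\overline{q_i}$ annihilates $\mathcal P_{R+1}$ under the nondegenerate pairing $(g,b)\mapsto\sum_Sxfgb$ on $\mathbb C^S$.

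The space $\mathcal P_{R+1}$ annihilates itself under this pairing, because $\Lambda_1=0$. As its dimension is $|S|/2$, it equals its own annihilator. This gives the polynomials $p_i$ in (4). $\square$

## 5 Rational approximation on the whole grid

### 5.1 A convex relaxation

We first find a family of rational functions that approximates $\varphi$ in a mean square sense at every grid point. The weighted problems in the proof are those of the dual approach to discrete rational minimax approximation (cf. [20]). We pass from a weight to a subset $S$ by the maximal volume principle (cf. [9]).

**Proposition 5.1** *There are finitely many pairs $(p_i,q_i)\in\mathcal P_{R+1}^2$ and a number $0<K\lesssim\Theta^{2+2\delta}\sigma$ such that $V:=\sum_i|q_i|^2$ is positive on $\mathbb T$ and*
$$
\sum_i|\varphi q_i-p_i|^2\le K^2V\quad\text{on }\Omega. \tag{6}
$$

**Proof.** For $(p,q)\in\mathcal P_{R+1}^2$, write $u:=\varphi q-p$. Let $d:=2R+2$ and $m:=s+1$. We claim that, for a suitable $K$, every weight $w\ge0$ on $\Omega$ admits a nonzero pair with
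$$
\sum_\Omega w|u|^2\le K^2\sum_\Omega w|q|^2. \tag{7}
$$

Apply Proposition 2.1 to the forms $w(x)(|u(x)|^2+|q'(x)|^2)$ of two independent pairs $(p,q)$ and $(p',q')$. At the cost of a constant factor in $K$, we may then assume that $w$ is supported on $d'=O(d)$ points.

Let $A$ be the $d'\times d$ matrix of the map $(p,q)\mapsto\sqrt w\,u$. If $A$ is not injective, (7) is trivial. Otherwise, choose a set $S$ of $d$ rows that maximizes $|\det A_S|$, and put $\Xi:=AA_S^{-1}$. Every minor of $\Xi$ has modulus at most $1$. Hence its $m$-th compound matrix satisfies
$$
\|\wedge^m\Xi\|_2\le\binom{d'}m^{1/2}\binom dm^{1/2}\le(C\Theta)^m .
$$

Take the $m$ pairs that Proposition 4.1 gives for this $S$. Let $\mathbf U$ and $\mathbf Q$ be the matrices with columns $\sqrt w\,u_i$ and $\sqrt w\,q_i$, and write $\operatorname{vol}(M):=\det(M^*M)^{1/2}$. We have $\mathbf U=\Xi\mathbf U_S$, and (4) gives $\operatorname{vol}(\mathbf U_S)=\operatorname{vol}(\mathbf Q_S)\prod_i\tau_i$. Therefore
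$$
0<\operatorname{vol}(\mathbf U)\le(C\Theta)^m\operatorname{vol}(\mathbf Q)\prod_i\tau_i .
$$
The least generalized eigenvalue of $(\mathbf U^*\mathbf U,\mathbf Q^*\mathbf Q)$ is at most the geometric mean of all of them. It is thus at most $(C\Theta\max_i\tau_i)^2$, which proves (7).

Now apply the minimax theorem to probability vectors $w$ and to positive semidefinite matrices of trace one on $\mathcal P_{R+1}^2$. Decomposing the optimal matrix into rank one terms gives pairs, not all zero, that satisfy (6).

Some $q_i$ is nonzero, since otherwise (6) would force every $p_i$ to vanish as well. So $V$ has at most $R$ zeros on $\Omega$. Let $p_*\in\mathcal P_{R+1}$ interpolate $\varphi$ at these zeros, and add a sufficiently small positive multiple of $(p_*,1)$ to the family. Then $V>0$ on $\mathbb T$, and (6) holds with $2K$ in place of $K$. $\square$

### 5.2 Rounding to a single rational function

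A random combination of these pairs may have a large error near the zeros of its denominator. We show that this affects only $O(s)$ singular values of the error matrix. Proposition 3.1 then removes them.

**Proposition 5.2** *We have $d_{k+103s}(H(\varphi))\lesssim\Theta^{3+12\delta}\sigma$.*

**Proof.** Take the family from Proposition 5.1, and write $V=|q_\circ|^2$ with $q_\circ\in\mathcal P_{R+1}$. Put
$$
a_i:=\frac{\varphi q_i-p_i}{Kq_\circ},\qquad b_i:=\frac{q_i}{q_\circ}.
$$
On $\Omega$ we have $\sum|a_i|^2\le1$ and $\sum|b_i|^2=1$. Let $c_i$ be independent standard complex Gaussian variables, and define
$$
a:=\sum c_ia_i,\qquad b:=\sum c_ib_i,\qquad e:=a/b .
$$
Almost surely $b$ has no zero on $\Omega$. Then $\varphi-Ke=\sum c_ip_i/\sum c_iq_i$ on $\Omega$, so that
$$
\operatorname{rank}\big(H(\varphi)-KH(e)\big)\le R. \tag{8}
$$

**Step 1: a partition of $\Omega$.** All the $a_i$ and $b_i$ are quotients of elements of $\mathcal P_{2D+1}$ with the common denominator $Qq_\circ$. By Lemma 2.1(c), there are nonrandom orthogonal projections $\Pi_\pm$ on $\ell^2(\Omega_\pm)$, of rank at most $2D$, such that $L(\psi)=\Pi_+L(\psi)\Pi_-$ for every linear combination $\psi$ of these functions. Up to complex conjugation and a diagonal unitary similarity, both are projections of the kind considered in Section 2.2.

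Let $\mathbf L$ be the block row formed by all the matrices $L(a_i)$ and $L(b_i)$. It has norm at most $2\sqrt2$ and rank at most $2D$. In particular,
$$
\mathbb E\|L(a)\|_F^2+\mathbb E\|L(b)\|_F^2=\|\mathbf L\|_F^2\lesssim D. \tag{9}
$$

Let $F(x):=(a_i(x),b_i(x))_i$. For neighbours $x\in\Omega_+$ and $y\in\Omega_-$, the $(x,y)$ entries of the blocks of $\mathbf L$ form the vector $\mathcal C(x,y)(F(x)-F(y))$, and $|\mathcal C(x,y)|\ge2/\pi$. For each of the two directions of adjacency, these vectors occupy disjoint rows and columns. Consequently,
$$
\sum_{\text{neighbours }x,y}\|F(x)-F(y)\|\lesssim\|\mathbf L\|_*\lesssim D .
$$
We can therefore cut $\Omega$ into $O(D)$ runs $J$, on each of which the polygon through the points $F(x)$ has length at most $1$. After $O(1)$ further cuts, the induced partitions of $\Omega_\pm$ are admissible.

**Step 2: a moment bound.** Put $T_J:=\max_J(1+|a|)/|b|$. We claim that
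$$
\mathbb E\,T_J^{1-\delta}\lesssim1. \tag{10}
$$
By Minkowski's inequality along the polygon, $\max_J|a|$ has bounded moments of every order.

For $0<t<1$, cut $J$ into $O(1/t)$ runs of polygonal length at most $t$. On each of them, the oscillation of $b$ is at most $tZ$, where $Z$ has bounded moments of every order. Each $b(x)$ is a standard complex Gaussian variable. Fix a point $x_0$ in such a run. The probability that $|b|<t$ somewhere on the run is at most
$$
\mathbb P\big(|b(x_0)|\le2t^{1-\delta/4}\big)+\mathbb P\big(Z>t^{-\delta/4}\big)\lesssim t^{2-\delta/2}.
$$
Hence $\mathbb P(\min_J|b|<t)\lesssim t^{1-\delta/2}$. Hölder's inequality now gives (10).

**Step 3: the singular values of $L(e)$.** Define $T$ by $T^{1-2\delta}=\Theta^{1+3\delta}$, so that $1\le T\le\Theta^{1+10\delta}$. Let $U$ be the union of the runs with $T_J>T$. By (10),
$$
\mathbb E\big[T_J^\delta1_{\{T_J>T\}}\big]\lesssim T^{2\delta-1}\qquad\text{and}\qquad\mathbb E\,T_J^{1/2}\lesssim1 .
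$$
Subadditivity and Lemma 2.2(b) then yield
$$
\mathbb E\|1_Ub^{-1}\Pi_+\|_{S_\delta}^\delta+\mathbb E\|\Pi_-b^{-1}1_U\|_{S_\delta}^\delta\lesssim D\,\Theta^{-1-3\delta},
$$
$$
\mathbb E\|e\Pi_+\|_{S_{1/2}}^{1/2}+\mathbb E\|\Pi_-e\|_{S_{1/2}}^{1/2}\lesssim D .
$$

By Markov's inequality, there is an outcome for which these two bounds and (9) hold without the expectations. For this outcome, the $(s+1)$-st singular value is

- $\lesssim\Theta^{-3}$ for $1_Ub^{-1}\Pi_+$ and $\Pi_-b^{-1}1_U$;
- $\lesssim\Theta^2$ for $e\Pi_+$ and $\Pi_-e$;
- $\lesssim\Theta^{1/2}$ for $L(a)$ and $L(b)$.

Since $a=be$, the definition of $L$ gives
$$
1_UL(e)=(1_Ub^{-1}\Pi_+)\big(L(a)-L(b)\,\Pi_-e\big),
$$
$$
L(e)1_U=\big(L(a)-e\Pi_+\,L(b)\big)(\Pi_-b^{-1}1_U).
$$
Both matrices therefore have $\sigma_{4s+1}\lesssim\Theta^{-3}\Theta^{5/2}\le1$.

Outside $U$ we have $|e|\le T$, so $\|1_{U^c}L(e)1_{U^c}\|_2\le2T$. Since
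$$
L(e)=1_{U^c}L(e)1_{U^c}+1_UL(e)+1_{U^c}L(e)1_U,
$$
Lemma 2.1(b) gives $\sigma_{8s+1}(H(e))\lesssim T$.

Proposition 3.1 now shows that $d_{96s}(H(e))\lesssim T$. With (8), we conclude that $d_{R+96s}(H(\varphi))\lesssim KT\lesssim\Theta^{3+12\delta}\sigma$. $\square$

## 6 The error bounds and the Ky Fan k-norm penalty

### 6.1 Upper and lower bounds

**Theorem 6.1** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following hold for all $n,k\ge1$ and $s\ge0$.*

*(i) For every $H\in\mathcal H^n$, there is $X\in\mathcal H^n$ with $\operatorname{rank}X\le k+s$ and*
$$
\|H-X\|_2\le C_\varepsilon\Big(1+\frac k{s+1}\Big)^{3+\varepsilon}\sigma_{k+1}(H).
$$

*(ii) For every real $H\in\mathcal H^n$, there is a real $X\in\mathcal H^n$ with $\operatorname{rank}X\le k+s$ and*
$$
\|H-X\|_2\le C_\varepsilon\Big(1+\frac n{s+1}\Big)^{3+\varepsilon}\sigma_{k+1}(H).
$$

**Proof.** If $k+s\ge n$ or $\sigma_{k+1}(H)=0$, take $X=H$. Otherwise, let $\delta:=\min\{1/4,\varepsilon/12\}$.

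(i) Put $D:=24k$. We first find $\varphi=P/Q$ as in Section 4 with $\|H-H(\varphi)\|_2\lesssim\sigma_{k+1}(H)$.

If $12k\ge n$, take $Q=1$ and $P=\sum_jh_jz^{N-1-j}$. If $12k<n$, use Proposition 3.1. The annihilator of $Q\mathcal P_{2n-1-12k}$ has constant dimension and depends continuously on $Q\ne0$. An arbitrarily small change of $Q$ and of the approximant therefore removes the zeros of $Q$ from $\mathbb T$. Lemma 2.1(a) then supplies $P$.

In both cases, $\sigma_{k+1}(H(\varphi))\lesssim\sigma_{k+1}(H)$. Apply Proposition 5.2 with $s':=\min\{k,\lfloor s/103\rfloor\}$ in place of $s$. Its assumptions hold, and $\Theta\lesssim1+k/(s+1)$. This proves (i).

(ii) Take $\varphi:=\sum_jh_jz^{N-1-j}$, $Q=1$ and $D=2n$, and apply Proposition 5.1 with $s':=\lfloor s/8\rfloor$ in place of $s$. Then $\Theta\lesssim1+n/(s+1)$.

Replace each pair $(p_i,q_i)$ by the two pairs formed from the real and the imaginary parts of its coefficients. Since $\varphi$ has real coefficients, this averages both sides of (6) over $x$ and $\bar x$. So (6) and $V>0$ are preserved.

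Let $(p,q)$ be a combination of these real pairs with independent standard real Gaussian coefficients, and let $u:=\varphi q-p$. At each $x\in\Omega$, one of $\operatorname{Re}q(x)$ and $\operatorname{Im}q(x)$ has variance at least $V(x)/2$. Also, $u(x)/(K\sqrt{V(x)})$ has bounded moments of every order. Hence
$$
\mathbb P\big(|u(x)/q(x)|>KT\big)\lesssim T^{\delta-1}\qquad(T\ge1).
$$
For a suitable $T\lesssim\Theta^{1/(1-\delta)}$, the expected number of such points is less than $s'+1$. Choose an outcome in which $q$ has no zero on $\Omega$ and the set $U$ of these points has at most $s'$ elements.

The set $U$ is invariant under conjugation, so $X:=H(p/q)+H(1_Uu/q)$ is real. Each point of $U$ contributes a matrix of rank one, so $\operatorname{rank}X\le k+8s'$. Finally, $\|H-X\|_2\le KT$ by Lemma 2.1(b). $\square$

For real $H$, the real part of the matrix in (i) also satisfies the bound in (i), and it has rank at most $2(k+s)$.

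**Theorem 6.2** *Let $s\ge0$, let $k$ be a positive multiple of $2(s+1)$, and let $n:=k+2(s+1)$. Then there is a real $H\in\mathcal H^n$ with*
$$
d_{k+s}(H)\ge\frac k{5(s+1)}\,\sigma_{k+1}(H)>0 .
$$

**Proof.** We construct a Toeplitz matrix. Put $m:=s+1$, write $n=2ml$, and let $\theta:=\pi/(l+1)$. Let $Z$ be the downward shift by $m$ places on $\mathbb C^n\cong\mathcal P_n$, and set
$$
T_0:=2\cos\theta\,I-Z^2-(Z^T)^2,\qquad T_1:=\frac{Z-Z^T}{1-\cos\theta}.
$$
Let $v=\sum_{j<l}v_jz^{2mj}$ be the unit vector with $v_j$ proportional to $\sin((j+1)\theta)$. Let $X_0$ and $X_1$ have the columns $z^tv$ and $z^{m+t}v$, respectively, for $0\le t<m$. Together these columns form an orthonormal basis of $\ker T_0$.

Since $\sum_jv_jv_{j+1}=\cos\theta$, the compression of $T_1$ to this kernel is $\left(\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right)$. Taking a Schur complement shows that $\sigma_{k+1}(\mu T_0+T_1)\to1$ as $\mu\to\infty$.

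For every Toeplitz matrix $E$ we have $X_0^*EX_0=X_1^*EX_1$, and therefore
$$
\Delta(E):=(X_0-X_1)^*E(X_0+X_1)=X_0^*EX_1-X_1^*EX_0 .
$$
Write $(z^{2m}-1)v=v'+v_{l-1}z^n$. Then $\|v'\|^2+v_{l-1}^2=2-2\cos\theta\le\theta^2$. By the shift invariance of $E$,
$$
\Delta(E)=X_1^*EX_2+v_{l-1}X_0^*EX_3,
$$
where $X_2$ and $X_3$ have the orthogonal columns $z^tv'$ and $z^{n-m+t}$, respectively, for $0\le t<m$. Thus $\|\Delta(E)\|_2\le\sqrt2\,\theta\|E\|_2$, whereas $\Delta(T_1)=-2I$.

Suppose that $\mu T_0+T_1-E_\mu$ has rank at most $k+s$ along a sequence $\mu\to\infty$, where the $E_\mu$ are Toeplitz and converge to $E$. The kernels of these matrices have dimension at least $m+1$. Every limit $x$ of unit vectors in the kernels satisfies $T_0x=0$ and $(T_1-E)x\perp\ker T_0$.

So the compression of $T_1-E$ to $\ker T_0$ has rank at most $m-1$, and $\Delta(T_1-E)$ is singular. This forces $\|\Delta(E)\|_2\ge2$, and hence $\|E\|_2\ge\sqrt2(l+1)/\pi$. The last number exceeds $2(l-1)/5=k/(5m)$. Reversing the rows of $\mu T_0+T_1$ for a sufficiently large $\mu$ gives the required $H$. $\square$

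### 6.2 The penalty

Let $H_k$ denote a rank $k$ truncation of the singular value decomposition of $H$.

**Theorem 6.3** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $n,k\ge1$ and $s\ge0$, and put $\gamma:=C_\varepsilon(1+k/(s+1))^{4+\varepsilon}$.*

*(i) For every $H\in\mathcal H^n$, there is $X\in\mathcal H^n$ of rank at most $k+s$ such that $|||H-X|||\le\gamma\,|||H-H_k|||$ for all unitarily invariant norms simultaneously. In particular, $\|H-X\|_*\le\gamma\,\pi_k(H)$.*

*(ii) Let $\Phi:\mathcal H^n\to\mathbb R$ be Lipschitz with constant $\ell$ in the nuclear norm or in the Frobenius norm, and let $c>\gamma\ell$. Then, with all infima taken within $\mathcal H^n$,*
$$
\inf_{\operatorname{rank}X\le k+s}\Phi(X)\ \le\ \inf_X\big\{\Phi(X)+c\,\pi_k(X)\big\}\ \le\ \inf_{\operatorname{rank}X\le k}\Phi(X).
$$
*If $s=0$, the penalized problem and the rank constrained problem have the same global minimizers.*

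**Proof.** (i) Let $j:=\lfloor s/2\rfloor$, and apply Theorem 6.1(i) with $k+j$ and $s-j$ in place of $k$ and $s$. This gives $X$ of rank at most $k+s$ with
$$
\|H-X\|_2\le\gamma_0\,\sigma_{k+j+1}(H),\qquad\gamma_0\lesssim\Big(1+\frac k{s+1}\Big)^{3+\varepsilon}.
$$
Divide the first $2k+s$ singular values of $H-X$ into $\lceil(2k+s)/(j+1)\rceil$ groups of size at most $j+1$. Each group is dominated entrywise by $\gamma_0$ times the singular values of $H-H_k$. The remaining singular values satisfy $\sigma_{2k+s+i}(H-X)\le\sigma_{k+i}(H)$ for $i\ge1$. The triangle inequality and the monotonicity of symmetric gauge functions give (i).

(ii) For any $H\in\mathcal H^n$, the matrix $X$ from (i) satisfies
$$
\Phi(X)\le\Phi(H)+\gamma\ell\,\pi_k(H)\le\Phi(H)+c\,\pi_k(H).
$$
The second inequality is strict unless $\operatorname{rank}H\le k$. Since $\pi_k$ vanishes on matrices of rank at most $k$, both assertions follow. $\square$

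For $s=\lfloor\eta k\rfloor$, the penalty parameter can thus be chosen in terms of $\eta$ and $\ell$ alone. For $s=0$ it must grow with $k$. To see this, let $k$ be even, take $H$ from Theorem 6.2, and let $\Phi(X):=\|X-H\|_F$. Since $\pi_k(H)\le2\sigma_{k+1}(H)$, the two optimal values can agree only if $c\ge k/10$.

## 7 Conclusions

We have shown that, for complex square Hankel and Toeplitz matrices, the price of preserving the structure is bounded by a power of $1+k/(s+1)$, and that some such power is necessary. This justifies the Ky Fan $k$-norm penalty for these structures, with parameters independent of the matrix size. The following questions are left open.

i) The optimal exponent in (1) lies between $1$ and $3$. Each of Propositions 4.1, 5.1 and 5.2 costs one power of $\Theta$, and we do not know whether these losses can occur together.

ii) Our bound for real approximations of rank $k+s$ depends on $n$. In general we obtain independence of $n$ only by doubling the rank.

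iii) The splitting $f=\alpha\beta$ in Section 4 uses the square shape. Rectangular and block Hankel matrices are not covered.

iv) Condition (6) is a semidefinite feasibility problem, and it is followed by Gaussian rounding. This suggests an algorithm, whose cost and numerical stability we have not analyzed.

## References

[1] V. M. Adamjan, D. Z. Arov, and M. G. Krein, *Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur-Takagi problem*, Mathematics of the USSR-Sbornik, 15 (1971), pp. 31–73.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM Journal on Computing, 41 (2012), pp. 1704–1721.

[3] B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM Journal on Matrix Analysis and Applications, 38 (2017), pp. 1227–1248.

[4] S. Bi and S. Pan, *Error bounds for rank constrained optimization problems and applications*, Operations Research Letters, 44 (2016), pp. 336–341.

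[5] M. T. Chu, R. E. Funderlic, and R. J. Plemmons, *Structured low rank approximation*, Linear Algebra and its Applications, 366 (2003), pp. 157–172.

[6] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato, *Sparse sums of positive semidefinite matrices*, ACM Transactions on Algorithms, 12 (2016), Article 9.

[7] M. Fiedler, *Hankel and Loewner matrices*, Linear Algebra and its Applications, 58 (1984), pp. 75–95.

[8] Y. Gao and D. F. Sun, *A majorized penalty approach for calibrating rank constrained correlation matrix problems*, Preprint, National University of Singapore, 2010.

[9] S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemporary Mathematics, 280 (2001), pp. 47–51.

[10] I. S. Iohvidov, M. G. Krein, and H. Langer, *Introduction to the Spectral Theory of Operators in Spaces with an Indefinite Metric*, Akademie-Verlag, Berlin, 1982.

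[11] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth, *Toeplitz low-rank approximation with sublinear query complexity*, arXiv:2211.11328.

[12] M. Kapralov, C. Musco, and K. Sheth, *Sublinear time low-rank approximation of Hankel matrices*, arXiv:2511.21418.

[13] H. Knirsch, M. Petz, and G. Plonka, *Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm*, arXiv:2004.11099.

[14] Yu. Lyubarskii and E. Malinnikova, *On approximation of subharmonic functions*, Journal d'Analyse Mathématique, 83 (2001), pp. 121–149.

[15] C. A. McCarthy, *$c_p$*, Israel Journal of Mathematics, 5 (1967), pp. 249–271.

[16] Y. Qian, S. Pan, and Y. Liu, *Calmness of partial perturbation to composite rank constraint systems and its applications*, arXiv:2102.10373.

[17] S. M. Rump, *Structured perturbations Part I: Normwise distances*, SIAM Journal on Matrix Analysis and Applications, 25 (2003), pp. 1–30.

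[18] E. M. Stein and G. Weiss, *An extension of a theorem of Marcinkiewicz and some of its applications*, Journal of Mathematics and Mechanics, 8 (1959), pp. 263–284.

[19] B. Wu, C. Ding, D. F. Sun, and K. C. Toh, *On the Moreau-Yosida regularization of the vector k-norm related functions*, Preprint, March 2011.

[20] L.-H. Zhang, *Optimality conditions for rational minimax approximations: Bridging Ruttan's criteria to dual-based methods*, arXiv:2602.07862.
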